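# Certifying Sensor Decisions with Many Dependent References: Two Sharp Thresholds for Unlabeled Calibration

Claude

*Autonomous unpublished manuscript*

Research note, January 2027

Written by an AI system. The proofs have not been refereed.

## Abstract

A controller may buy readings from $k$ binary references and then report or abstain. The references have known error rates and arbitrary unknown dependence. We consider a prescribed risk–coverage–cost contract that could be certified with margin $\varepsilon$ from the exact law of the unlabeled readings. We determine how many labeled episodes are needed when only $n=k^{\beta k}$ unlabeled episodes are available. For large $k$ and failure probability $\delta$, the answer has order $(k+\log(1/\delta))/\varepsilon^2$ when $\beta<1/2$. It has order $\log(1/\delta)/\varepsilon^2$ when $1/2<\beta<1$, and it is zero when $\beta>1$. This holds for every error target below the single-reference error and every coverage target in $(0,1)$.

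Certification without labels therefore takes $k^{(1+o(1))k}$ episodes, although $O(2^k)$ episodes learn the whole unlabeled law to any fixed accuracy. When purchases are unrestricted, one weak sensor with independent errors reduces the requirement to order $k$. The results are worst-case statements about sample size, and they assume that the error rates are known exactly.

## 1. Purpose and relation to previous work

The addendum [1] studies two references with known error rates and one unknown dependence parameter. It shows that unlabeled calibration certifies a selective decision policy at the usual inverse-square rate, and that reference disagreement alone achieves this order. Its primary sensor adds information, but [1] leaves open whether that information reduces the sample size.

The underlying question is whether watching sensors agree and disagree can replace observing the truth when their dependence is unrestricted. We answer it for many references. With $n=k^{\beta k}$ unlabeled episodes, Theorem 9 gives the following minimax requirement.

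| Unlabeled sample | Labeled episodes required |
|---|---|
| $0<\beta<1/2$ | $\Theta\big((k+\log(1/\delta))/\varepsilon^2\big)$ |
| $1/2<\beta<1$ | $\Theta\big(\log(1/\delta)/\varepsilon^2\big)$ |
| $\beta>1$ | $0$ |

When purchases are unrestricted, the first line also holds at $n=0$. Thus no polynomial or exponential supply of unlabeled episodes saves more than a constant fraction of the labels.

Both thresholds come from determinants. The known error rates give $k$ linear equations with sign coefficients. Such a system can shrink the observable effect of one real parameter by about $k^{k/2}$, or that of two parameters by about $k^{k/4}$ each. One concealed parameter leaves essentially one bit for the labels to decide. Two can conceal $\Omega(k)$ bits. Squaring the shrinkage factors gives the two sample sizes.

The closest earlier work is that of Balsubramani and Freund [2], who solve the aggregation game defined by accuracy constraints on a given set of unlabeled records. Abstention is added in [3], and generalization bounds for a related method appear in [4]. An and Dasgupta [5] obtain convergence rates that depend on the norm of the optimal weights. These works provide methods and upper bounds. They do not determine how much data is needed to match a controller that knows the unlabeled law.

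In semi-supervised learning, [6,7] compare having no unlabeled data with knowing its law. Göpfert et al. [8] show that a finite sample can behave differently from a known law. I know of no earlier result that gives either threshold above or the intermediate regime.

## 2. Model and certification contract

### 2.1 One episode

Fix an error rate $0<p<1/2$ and put $m=1-2p$. The target $\theta$ is a fair sign. The record of the $k\ge2$ references is $X=\theta Y$, where $Y\in\{-1,1\}^k$ is independent of $\theta$. The law of $Y$ is an unknown member of

$$\mathcal P=\{P:\ \mathbb E_PY_i=m\text{ for all }i\}.$$

The record has law $\mu_P(x)=[P(x)+P(-x)]/2$. For $P,P'\in\mathcal P$, write $P'\equiv P$ if $\mu_{P'}=\mu_P$.

A policy $\varphi$ is a mixture of deterministic trees. Each tree buys references adaptively and then reports a sign or abstains. Let $C$, $E$ and $N$ denote the acceptance probability, the probability of an accepted error, and the expected number of purchases. Both $C$ and $N$ depend on $P$ only through $\mu_P$.

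For an error target $0<\alpha<p$, put $\rho=1-2\alpha$ and define the *surplus* $G=2(\alpha C-E)$. The accepted error rate is at most $\alpha$ exactly when $G\ge0$.

Let $a(x)$ be the acceptance probability on record $x$. Let $g(x)$ be the mean report, counting abstention as zero, so that $|g|\le a$. Negating all readings and the report with probability $1/2$ changes none of $C,E,N$. We therefore always take $a$ even and $g$ odd. Then

$$G(P;\varphi)=\mathbb E_P[g(Y)-\rho a(Y)].\tag{1}$$

### 2.2 Calibration and deployment

Fix $0<\gamma<1$ and a budget $b$. A policy is *feasible* under $P$ if

$$C\ge\gamma,\qquad N\le b,\qquad G\ge0.$$

For $0<\varepsilon\le1$, call $P$ *certifiable* if some policy $\varphi$, called a *witness*, satisfies

$$C(P;\varphi)\ge\gamma+\varepsilon,\qquad N(P;\varphi)\le b-\varepsilon,\qquad G(P';\varphi)\ge\varepsilon\ \text{ for all }P'\equiv P.\tag{2}$$

A controller that knew $\mu_P$ could find a witness without any labels.

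A learner receives $n$ unlabeled and $\ell$ labeled episodes, all independent. An unlabeled episode reveals $X$. A labeled episode also reveals a sign $T$, obtained by passing $\theta$ through an independent symmetric channel. Its *strength* $\omega=\mathbb E[T\theta]\in(0,1]$ is known. True labels have $\omega=1$.

The learner returns a policy or declines. For $0<\delta\le.1$ we require two guarantees.

- For every $P\in\mathcal P$, it returns an infeasible policy with probability at most $\delta$.
- For every certifiable $P$, it returns a feasible policy with probability at least $1-\delta$.

Let $\ell^*(k,n)$ be the least $\ell$ for which such a learner exists. Our lower bounds use only the second guarantee.

For $k=2$ and $p=1/5$, the class $\mathcal P$ is described by the error table of [1]. Omitting the primary sensor of [1] from deployment loses nothing. The contract there must hold in the uninformative mode, where the primary readings act only as private coins. During calibration, the parity of the two primary readings is a label of strength $48/125$, by the proof of [1, Proposition 1].

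Throughout, $\lambda=\log(1/\delta)$, and $K$ is an absolute constant that may change between uses. Besides Hoeffding's inequality, we use two standard facts.

- **(F1)** If $n\ge K2^k\lambda/\tau^2$, the empirical record law satisfies $\|\hat\mu-\mu_P\|_1\le\tau$ with probability at least $1-\delta/3$.
- **(F2)** For a fixed monotone $f:\mathbb R\to[-1,1]$, the functions $x\mapsto f(\sigma\cdot x)$, $\sigma\in\mathbb R^k$, have pseudo-dimension at most $k$. Hence $K(k+\lambda)/\tau^2$ independent draws estimate all their means within $\tau$, with probability at least $1-\delta/3$ [9].

## 3. Dual certificates and two basic learners

For odd $g:\{-1,1\}^k\to[-1,1]$ and $\sigma\in\mathbb R^k$, put

$$V(\mu;g,\sigma)=m\sum_i\sigma_i-\mathbb E_\mu|g(X)-\sigma\cdot X|.$$

The following duality is the equality-constrained form of the one in [2].

**Proposition 1 (bounded certificates).** For every $P\in\mathcal P$,

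$$\min_{P'\equiv P}\mathbb E_{P'}g(Y)=\max_\sigma V(\mu_P;g,\sigma).\tag{3}$$

Some maximizer satisfies $\|\sigma\|_\infty\le k^{k/2}$.

*Proof.* The laws $P'\equiv P$ are the functions $\mu_P+\nu$ with $\nu$ odd, $|\nu|\le\mu_P$ and $\sum_y\nu(y)y=m\mathbf 1$. Attach the multiplier $\sigma$ to the last constraint. Minimizing over the remaining constraints gives $V$, so linear programming duality proves (3).

Since $m\sum_i\sigma_i=\mathbb E_P[\sigma\cdot Y]$, the objective depends only on the values of $\sigma\cdot x$ on the support of $\mu_P$. We may therefore support $\sigma$ on a maximal set $I$ of coordinates that are linearly independent there.

The hyperplanes $\sigma\cdot x=g(x)$, for $x$ in that support, cut $\mathbb R^I$ into pointed polyhedra on which $V$ is affine. Some vertex is thus a maximizer. In Cramer's formula for this vertex, the denominator is a nonzero integer. Hadamard's inequality bounds the numerator by $k^{k/2}$. □

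**Proposition 2 (the outer regimes).**

1. If $n\ge K2^kk^{k+2}\lambda/\varepsilon^2$, then $\ell^*=0$.
2. If $n\ge K2^kk^2\lambda/\varepsilon^2$, then $\ell^*\le K(k+\lambda)/(\omega\varepsilon)^2$.
3. If $b\ge k$, the conclusion of part 2 holds for every $n\ge0$.

*Proof.* Each learner estimates coverage, cost and a lower bound on surplus over a family of candidates. It returns a candidate whose estimates clear the contract by $\varepsilon/2$, and declines if there is none. Both guarantees follow if all estimates are accurate within $\varepsilon/2$ and each certifiable law has a candidate with margin $\varepsilon$.

For part 1, the candidates are pairs $(\varphi,\sigma)$ with $\|\sigma\|_\infty\le k^{k/2}$. The surplus bound is $V-\rho C$. Proposition 1 supplies the required candidate. Every integrand is bounded by $2+k^{1+k/2}$, so (F1) gives the required accuracy.

For part 2, let $h=h_\sigma$ be $\sigma\cdot x$ clipped to $[-1,1]$. Since $|g|\le1$,

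$$|g-\sigma\cdot x|=|g-h|+|h-\sigma\cdot x|.$$

It follows that $g\ge h-|g-h|\ge\sigma\cdot x-|g-\sigma\cdot x|$ pointwise. Taking expectations gives

$$G\ \ge\ \mathbb E_Ph(Y)-\mathbb E_{\mu_P}|g-h|-\rho C\ \ge\ V-\rho C.\tag{4}$$

Use the middle expression as the surplus bound. Its first term equals $\mathbb E[h(TX)]/\omega$, which (F2) estimates uniformly in $\sigma$. The other terms, and $N$, are estimated by (F1).

For part 3, consider the policies that buy all references and have

$$a'=t|h|+t'(1-|h|),\qquad g'=th,\qquad t,t'\in[0,1].$$

They all meet the budget, so no cost test is needed. Given a witness $(a,g)$ and its maximizer $\sigma$, choose $t,t'$ so that

$$t\,\mathbb E|h|=\mathbb E\min(a,|h|),\qquad t'\,\mathbb E(1-|h|)=\mathbb E(a-|h|)_+.$$

Coverage is unchanged. Moreover,

$$\mathbb E|g-h|\ge\mathbb E\big[|h|-\min(a,|h|)\big]=(1-t)\mathbb E|h|\ge(1-t)\mathbb E_Ph(Y).$$

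The new surplus is therefore at least the middle expression in (4), which is at least $\varepsilon$. Coverage and surplus in this family are affine in $\mathbb E_Ph(Y)$ and $\mathbb E|h|=2\mathbb E_{\mu_P}h_+$, with bounded coefficients. Apply (F2) to both, using the labeled episodes. □

## 4. The intermediate regime

Two laws with almost identical records can defeat each other's witnesses. We show that, below distance about $k^{-k/4}$, three laws cannot all do so.

**Lemma 3 (three points in a box).** Let $A$ be a $k\times r$ matrix of signs, let $q\ge2$ be an integer, and put

$$M=q^{3r}\,3^k\,2^{r+k}\,k^{k/2}.\tag{5}$$

Let $w\in\mathbb R_+^r$ have $\|w\|_1\le1$. Suppose that $u_0,u_1,u_2$ lie in the box $\{|u|\le w\}$ and

$$\|Au_i-Au_j\|_\infty\le\frac1{2r\sqrt M}\qquad\text{for all }i,j.$$

Then, for some $i$, the box contains a point $u$ with $Au=Au_i$ that lies within $\ell_1$-distance $5/q$ of the segment joining the other two points.

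*Proof.* Let $\bar u$ be the coordinatewise median of the three points, and put $d_i=u_i-\bar u$. In each coordinate, at most one $d_i$ is positive and at most one is negative.

For integers $0\le t_1,t_2\le\sqrt M$, set $t_0=-t_1-t_2$. There are more than $M$ such triples. Write

$$rt_id_i=a_i+e_i,\qquad a_i\in\mathbb Z^r,\quad e_i\in[0,1)^r.$$

The integer vector

$$\sum_iAa_i=rt_1A(u_1-u_0)+rt_2A(u_2-u_0)-A(e_0+e_1+e_2)\tag{6}$$

lies in $[-1,1]^k-3A[0,1]^r$.

The unit cubes centered at the integer points of this set have disjoint interiors. They lie in the zonotope $[-3/2,3/2]^k-3A[0,1]^r$. The volume of a zonotope is the sum of the absolute determinants of the $k$-subsets of its generators. Here there are $r+k$ generators, each of length at most $3\sqrt k$. Hence (6) takes at most $3^k2^{r+k}k^{k/2}$ values.

Also record, for each of the $3r$ entries of $e_0,e_1,e_2$, which interval $[j/q,(j+1)/q)$ contains it. Altogether there are at most $M$ possibilities, so two triples agree in all these data. Subtracting gives integers $D_i$, not all zero, and integer vectors $c_i$ such that

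$$\sum_iD_i=0,\qquad\sum_iAc_i=0,\qquad\|c_i-rD_id_i\|_\infty<1/q.$$

After renumbering and possibly reversing the subtraction, we have $D_0=-D<0$ and $D_1,D_2\ge0$.

Put $f_i=(1-1/q)c_i/(rD)$. A nonzero entry of $c_i$ has magnitude at least one. The matching entry of $rD_id_i$ therefore has the same sign and at least $1-1/q$ times that magnitude. Thus every entry of $f_i$ lies between zero and the matching entry of $(D_i/D)d_i$. Define

$$u=u_0+f_0+f_1+f_2=\bar u+(d_0+f_0)+f_1+f_2.$$

The last three summands lie coordinatewise between zero and $d_0,d_1,d_2$, respectively. By the median property, each coordinate of $u$ lies between the smallest and largest coordinates of the three points. So $u$ is in the box, and $Au=Au_0$.

Finally, let $v=(D_1u_1+D_2u_2)/D$. The sum $\sum_if_i$ is within $3/q$ of $(1-1/q)(v-u_0)$ in $\ell_1$. Since $\|v-u_0\|_1\le2$, we obtain $\|u-v\|_1\le5/q$. □

Now take $r=3k+18$ and $q=\lceil40/\varepsilon\rceil$ in (5), and set $\tau=1/(16r\sqrt M)$. Then

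$$\tau\le\frac{\varepsilon}{64k},\qquad\tau^{-2}\le(K/\varepsilon)^{Kk}k^{k/2}.\tag{7}$$

**Lemma 4 (transfer of a witness).** Let $P_0,P_1,P_2$ have witnesses $\varphi_0,\varphi_1,\varphi_2$. If their record laws are pairwise within $2\tau$ in $\ell_1$, then $G(P_j;\varphi_i)\ge\varepsilon/2$ for some $i\ne j$.

*Proof.* Suppose not. On the half cube $\{y:y_1=1\}$, define

$$w_i(y)=P_i(y)+P_i(-y),\qquad u_i(y)=P_i(y)-P_i(-y).$$

Then $|u_i|\le w_i$ and

$$\sum_yu_i(y)y=m\mathbf 1,\qquad\|w_i\|_1=1,\qquad\|w_i-w_j\|_1\le2\tau.\tag{8}$$

Put $\kappa_i=\rho C(P_i;\varphi_i)+\varepsilon$. Proposition 1 gives vectors $\sigma_i$ satisfying the first inequality below. The second follows from our supposition, because coverage varies by at most $2\tau\le\varepsilon/4$:

$$m\mathbf 1\cdot\sigma_i-\sum_yw_i(y)|g_i(y)-\sigma_i\cdot y|\ge\kappa_i,\qquad\langle u_j,g_i\rangle<\kappa_i-\varepsilon/4\quad(j\ne i).\tag{9}$$

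We first reduce the support. Multiply all six vectors $u_i,w_i$ by one nonnegative function $\psi(y)$. The sums over $y$ in (8) and (9) are at most $3k+18$ linear functionals of $\psi$. By the conic Carathéodory theorem, some $\psi$ supported on at most $r$ points gives them the same values as $\psi=1$. Make this replacement. Let $A$ have the retained points as columns, padded with zero-weight columns if necessary.

Put $w=\min_iw_i$, and let $u_i'$ be $u_i$ truncated to $[-w,w]$. Then

$$\|u_i-u_i'\|_1\le\|w_i-w\|_1\le4\tau,\qquad\|Au_i'-Au_j'\|_\infty\le8\tau.$$

Apply Lemma 3 to $u_0',u_1',u_2'$, obtaining an index $i$ and a point $u$. The vector $\tilde u=u+u_i-u_i'$ satisfies

$$A\tilde u=m\mathbf 1,\qquad|\tilde u|\le w+(|u_i|-w)_+\le w_i.$$

The first inequality in (9) therefore gives $\langle\tilde u,g_i\rangle\ge\kappa_i$.

However, $\tilde u$ lies within $5/q+8\tau\le\varepsilon/4$ of the segment joining the two vectors $u_j$ with $j\ne i$. The second inequality in (9) gives $\langle\tilde u,g_i\rangle<\kappa_i$, a contradiction. □

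**Theorem 5 (a label bound independent of $k$).** If $n\ge(K/\varepsilon)^{Kk}k^{k/2}\lambda$, then

$$\ell^*(k,n)\le K\lambda/(\omega\varepsilon)^2.$$

*Proof.* By (F1) and (7), $\|\hat\mu-\mu_P\|_1\le\tau$ except with probability $\delta/3$. Work on this event.

The learner forms the set of certifiable laws whose record laws are within $\tau$ of $\hat\mu$. It declines if this set is empty. Otherwise it takes a finite $\varepsilon/8$-net $\{P_j\}$ inside the set, in $\ell_1$, with witnesses $\varphi_j$. Since $2k\tau\le\varepsilon$, all these witnesses meet the coverage and budget requirements under $P$.

Consider the matrix with entries $1\{G(P_j;\varphi_i)\ge\varepsilon/2\}$. Draw three independent indices from any distribution on the net. By Lemma 4, at least one of the six ordered pairs of draws has entry one. An independent pair therefore has expected entry at least $1/6$.

By the minimax theorem, some distribution $\pi$ on the witnesses gives every column an expected entry of at least $1/6$. By (1), $G$ is $2$-Lipschitz in $P$. If $P$ is certifiable, it follows that

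$$\pi\{\varphi:G(P;\varphi)\ge\varepsilon/4\}\ge1/6.$$

Draw $\lceil6\log(3/\delta)\rceil$ policies from $\pi$. For certifiable $P$, one of them has surplus at least $\varepsilon/4$, except with probability $\delta/3$.

Estimate each surplus by averaging $Tg(X)/\omega-\rho a(X)$ over the labeled episodes. Hoeffding's inequality and a union bound make all estimates accurate within $\varepsilon/8$, except with probability $\delta/3$. Return a policy whose estimate is at least $\varepsilon/8$, or decline if there is none. Both guarantees follow. □

## 5. Lower bounds and the complete classification

All asymptotic notation in this section refers to $k\to\infty$.

### 5.1 Linear systems that conceal their inputs

A *lock* with $d$ inputs consists of a $0$–$1$ matrix $B$, a set $\Sigma\subseteq\{-1,1\}^d$, and a real vector $u^s$ for each $s\in\Sigma$. The columns of $B$ are indexed by the $d$ input variables and by some auxiliary variables. Each auxiliary variable $j$ has a capacity $c_j>0$. We require three properties.

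- Every input column is nonzero, and no row contains two inputs.
- The vector $u^s$ has inputs $s$, and $|u^s_j|\le c_j$ for every auxiliary $j$.
- Every real vector $u$ that obeys these capacities and satisfies $Bu=Bu^s$ has inputs $s$.

The *leak* is $\max_{s,s'\in\Sigma}\|Bu^s-Bu^{s'}\|_\infty$. Exact row values reveal $s$, while row values known less precisely than the leak do not.

**Lemma 6 (two locks).** Fix $0<\beta'<1$. There is $c_0>0$ such that, for all large $k$, the locks below exist. In each, $d\ge c_0k$ is a power of two and there are at most $k-3d$ rows. The total capacity is $O(d^{3/4})$, and the leak is at most $k^{-\beta'k/2}$.

1. A lock with $\Sigma=\{\mathbf 1,-\mathbf 1\}$ and $|u_j^s|\le c_j/2$ for all auxiliary $j$.
2. If $\beta'<1/2$, a lock with $|\Sigma|\ge2^{d-1}$.

*Proof.* We list linear equations whose left sides form the rows of $B$. Only the designated *readout* rows will have values depending on $s$. There will be $O(k)$ variables. Unless stated otherwise, take $c_j=2\max_s|u^s_j|+1/k$.

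*A divider.* Let $H$ be the symmetric Sylvester–Hadamard matrix of order $D\ge8$, so that $H^2=DI$. Let $H^+$ be $H$ with each $-1$ replaced by $0$. The $D+3$ equations

$$e+\bar e=0,\qquad e'+\bar e=0,\qquad e+e'+\sum_ix_i=0,\qquad x_i'+(H^+x)_i+e=0\quad(i\le D)$$

have $0$–$1$ coefficients. They force $e=e'=-\frac12\sum_ix_i$ and $x'=-Hx/2$. A second such stage, applied to $x'$, gives $x''=(D/4)x$.

Call $x''$ the top and $x$ the bottom. This system has $2D+6$ rows. Each top variable occurs in one row, and no row contains two of them. The top determines all variables, and their total magnitude is $O(D\|x\|_1)=O(\|x''\|_1)$.

*An attenuator.* Identify top variable $i+1$ with bottom variable $i$, for each $i<D$. No row contains both a top and a bottom variable, so the coefficients remain $0$ or $1$. The last bottom variable is now $(4/D)^D$ times the first top variable.

Choose $\beta''>\beta'$, with $\beta''<1$ in part 1 and $\beta''<1/2$ in part 2. Let $D$ be the power of two in $(k/(2\log k),k/\log k]$. Chain $\lceil\beta''k/(2D)\rceil$ such blocks end to end. Add a readout row containing only the final variable.

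The result has $(\beta''+o(1))k$ rows. If its first variable is $t$, the readout equals $t$ times a fixed positive factor $k^{-(\beta''+o(1))k/2}$. The row values therefore determine $t$. The top variables decrease geometrically, so all variables together have magnitude $O(|t|)$.

*The first lock.* Impose $u_j+t=0$ for each input $u_j$, and attach an attenuator to $t$. This uses $d+(\beta''+o(1))k$ rows and total capacity $O(1)$. Take $d\in[c_0k,2c_0k)$ with $c_0$ small.

*The second lock.* Use the inputs as the top of a divider of order $d$, with Hadamard matrix $H$. Put

$$\Sigma=\{s:\|Hs\|_\infty\le d^{3/4}\}.$$

Hoeffding's inequality gives $|\Sigma|\ge2^{d-1}$ for large $d$. The middle vector of the divider is $-2Hs/d$, so its auxiliary variables need total capacity $O(d^{3/4})$.

Measure the bottom variables, and all variables introduced from now on, in units of $4/d$. In these units the bottom variables $x_j$ equal the inputs. Give them capacity $1$. Starting from $\xi_0=\zeta_0=0$, impose for $1\le j\le d$

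$$\xi_j=x_j+\frac{\xi_{j-1}}8,\qquad\zeta_j=1+\frac{y_j}4+\frac{\zeta_{j-1}}{64},\qquad y_j\ge|2x_j+\xi_{j-1}|-2.\tag{10}$$

When $x=s$, we have $|\xi_j|\le8/7$. The choice $y_j=s_j\xi_{j-1}$ then meets the last constraint with equality and gives $\zeta_j=\xi_j^2$. These values define $u^s$.

For any solution with $|x_j|\le1$, we have $y_j\ge x_j(2x_j+\xi_{j-1})-2$. Hence

$$\zeta_j-\xi_j^2\ \ge\ \frac{1-x_j^2}2+\frac{\zeta_{j-1}-\xi_{j-1}^2}{64}.\tag{11}$$

Suppose that $(\xi_d,\zeta_d)$ has its value under $s$. Then $\zeta_d=\xi_d^2$, and (11) forces every $x_j$ to be a sign. The sum $\xi_d=\sum_j8^{j-d}x_j$ determines those signs, so $x=s$. Two real numbers thus determine all $d$ inputs. Attach one attenuator to each.

It remains to put (10) in $0$–$1$ form. Replace its inequality by the two equations

$$y_j+2\pm(2x_j+\xi_{j-1})=4+e_j^\pm,$$

where $e_j^\pm$ has capacity $4$. These equations imply the inequality, and the intended solutions obey the capacities.

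After clearing denominators, each equation has boundedly many terms with bounded integer coefficients. Replace each term by a sum of copies of its variable or of its negative. A row $x+\bar x=0$ creates a copy of $-x$, and a second such row creates a copy of $x$.

This adds $O(d)$ rows and variables, each variable of size $O(1/d)$ in the original units. The total number of rows is $O(d)+(2\beta''+o(1))k$. Since $2\beta''<1$, we may again take $d\in[c_0k,2c_0k)$ with $c_0$ small. □

### 5.2 Realizing a lock with the prescribed error rates

Put

$$\Delta=\frac{8\varepsilon}{1-\gamma^2},\qquad\kappa=\frac{\gamma-\gamma^2}2.$$

Choose $\varepsilon_0=\varepsilon_0(p,\alpha,\gamma)>0$ so that $\varepsilon\le\varepsilon_0$ implies

$$\varepsilon\le(1-\gamma)^2/4,\qquad\Delta\le\min(\rho-m,\ 1-\rho,\ \rho/2).$$

**Lemma 7 (hard sensor laws).** Fix $\varepsilon\le\varepsilon_0$. For large $k$ and every $b\ge(\log k)^2$, each lock of Lemma 6 gives laws $P_s\in\mathcal P$, $s\in\Sigma$, with the following properties.

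1. Every $P_s$ is certifiable.
2. For each policy there is $\chi\in[-1,1]^d$ such that feasibility under $P_s$ implies $\chi\cdot s\ge\kappa d$.
3. $\mathrm{KL}(\mu_{P_s},\mu_{P_{s'}})\le k^{2-\beta'k}$ for all $s,s'\in\Sigma$.

*Proof.* Number the references $0,\dots,k-1$. Put $z=Y_0$ and $v_i=1\{X_i\ne X_0\}$ for $i\ge1$. Then $Y_i=z(1-2v_i)$. A law of $(z,v)$ defines a member of $\mathcal P$ exactly when

$$\mathbb Ez=m,\qquad\mathbb E[zv_i]=0\quad\text{for all }i.\tag{12}$$

Apart from an independent fair sign, an unlabeled episode reveals only $v$. A true label also reveals $z$.

*Coordinates.* Put $L=\lceil\sqrt{\log k}\rceil$ and $\eta=m/L$. Reserve the following coordinates of $v$.

- There are $L$ *guard* coordinates.
- There is one *lock* coordinate for each row of $B$.
- There are two *name* coordinates for each $j\le d$.
- There are $o((\log k)^2)$ *address* coordinates. They give each $j$ a distinct nonzero code, and each of them equals $1$ for at most a fraction $1/\log k$ of the indices.

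To obtain the addresses, take the power of two $Q\in[\log k,2\log k)$. Cover the $\log_2d$ binary digits of $j-1$ by $\lceil\log d/\log Q\rceil$ windows of length $\log_2Q$. Code each window by a single $1$ among $Q$ coordinates. All the reserved coordinates fit, because $B$ has at most $k-3d$ rows.

*Ordinary episodes.* With probability $1-2\eta$, an episode is ordinary. Exactly one guard coordinate then equals $1$, chosen uniformly and independently of everything else. Put $w=(1-3\eta)(1-\gamma^2)/(2d)$. The ordinary types are listed below, with unconditional probabilities. Unlisted non-guard coordinates are zero.

| Type | Probability | Non-guard coordinates | Mean of $z$ |
|---|---|---|---|
| cell $(j,0)$ | $(1-3\eta)\gamma^2/d$ | address, first name | $o_j\rho$ |
| cell $(j,+)$ | $w$ | address, second name, input column $j$ | $o_j(\rho-\Delta/2)+\Delta s_j$ |
| cell $(j,-)$ | $w$ | address, second name | $o_j(\rho-\Delta/2)-\Delta s_j$ |
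| auxiliary $j$ | $w\Delta c_j$ | auxiliary column $j$ | $u_j^s/c_j$ |
| spare | $\eta-w\Delta\sum_jc_j$ | none | chosen below |

Here $o_1,\dots,o_d$ are signs that do not depend on $s$. The cells contribute

$$(1-3\eta)\big[\rho-(1-\gamma^2)\Delta/2\big]\,\frac1d\sum_jo_j$$

to $\mathbb Ez$. The factor preceding the average exceeds $m$ for large $k$. Choose the signs so that this contribution is within $2/d$ of $m$.

The auxiliary types have total probability $O(d^{-1/4})=o(\eta)$. We can therefore choose the spare mean in $[-1/2,1/2]$ so that $\mathbb E[z;\text{ordinary}]=m$.

For each non-guard coordinate put $t_i^s=\mathbb E[zv_i;\text{ordinary}]$. The event that the episode is ordinary and $v_i=1$ has probability $o(\eta)$. Hence $|t^s_i|\le\eta/4$.

*Anchors.* There are two further types, each of probability $\eta$.

- A positive anchor has $z=1$ and all guards $0$. Its other coordinates are independent bits with means $1/2-t_i^s/\eta$.
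- A negative anchor has $z=-1$ and all guards $1$. Its other coordinates are independent fair bits.

The anchors cancel in $\mathbb Ez$. For a guard coordinate, $\mathbb E[zv_i]=m/L-\eta=0$. For any other coordinate, the anchors contribute $-t_i^s$. Thus (12) holds, and $P_s\in\mathcal P$.

*Proof of 1.* Let $P'\equiv P_s$, and let $F$ be one minus the sum of the guard coordinates. By (12),

$$\mathbb E_{P'}[zF]=m=\eta+(L-1)\eta=\mathbb E|F|.$$

Hence $z=\operatorname{sign}F$ whenever $F\ne0$. The anchors therefore have the same values of $z$ under $P'$ as under $P_s$. Applying (12) again gives $\mathbb E_{P'}[zv_i;\text{ordinary}]=t_i^s$ for all non-guard $i$.

Define the *flow* of an ordinary type as its probability times the average of $\mathbb E_{P'}[z\mid v]$ over its patterns. Write the flow of auxiliary type $j$ as $w\Delta u_j$. Write that of cell $(j,+)$ as $wo_j(\rho-\Delta/2)+w\Delta u_j$, with $u_j$ the $j$th input.

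The auxiliary variables obey their capacities, and the lock coordinates give $Bu=Bu^s$. So the inputs of $u$ equal $s$. The name coordinates now determine the flows of $(j,-)$ and $(j,0)$. Every cell therefore has the same mean of $z$ under $P'$ as under $P_s$.

The witness buys reference $0$, the guards and the address. If these indicate a cell with index $j$, three further purchases identify that cell. It accepts on $(j,0)$ and on whichever of $(j,\pm)$ has mean $o_j(\rho+\Delta/2)$, reporting $o_jX_0$. Elsewhere it abstains. Under every $P'\equiv P_s$,

$$N=o((\log k)^2),\qquad C=(1-3\eta)\frac{1+\gamma^2}2,\qquad G=\frac{dw\Delta}2=2(1-3\eta)\varepsilon.$$

These values satisfy (2) for large $k$.

*Proof of 2.* Let $A_j^\pm$ be a policy's acceptance probability on cell $(j,\pm)$. It does not depend on $s$. The types other than cells have total probability $3\eta$. The coverage requirement therefore gives

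$$w\sum_j(A_j^++A_j^-)\ge2\kappa-3\eta.$$

On $(j,0)$, the mean of $z$ has magnitude $\rho$, so this cell yields no positive surplus. On $(j,\pm)$, it has magnitude $\rho-\Delta/2\pm\Delta o_js_j$. Put $\chi_j=o_j(A_j^+-A_j^-)$. Nonnegative surplus then requires

$$0\le3\eta+w\Delta\Big[\chi\cdot s-\frac12\sum_j(A_j^++A_j^-)\Big].$$

Since $\eta\to0$, the two inequalities give $w\,\chi\cdot s\ge\kappa/2$ for large $k$. Now use $w\le1/(2d)$.

*Proof of 3.* The law of $v$ depends on $s$ only through the bit means of the positive anchor. On name and address coordinates, the terms involving $s_j$ cancel between $(j,+)$ and $(j,-)$. On lock coordinates,

$$t^s-t^{s'}=w\Delta B(u^s-u^{s'}).$$

The bit means lie in $[1/4,3/4]$, where the divergence between two bits is at most $16/3$ times the squared difference of their means. The total divergence is thus at most $6k^{1-\beta'k}/\eta\le k^{2-\beta'k}$. □

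### 5.3 Matching bounds

**Theorem 8 (lower bounds).** Fix $0<\beta<1$. There is $c=c(p,\alpha,\gamma,\beta)>0$ with the following property. For each $\varepsilon\le\varepsilon_0$ and all sufficiently large $k$, if $b\ge(\log k)^2$ and $n\le k^{\beta k}$, then

$$\ell^*(k,n)\ge c\lambda/\varepsilon^2.$$

If $\beta<1/2$, then also $\ell^*(k,n)\ge ck/\varepsilon^2$.

*Proof.* Choose $\beta'\in(\beta,1)$, with $\beta'<1/2$ if $\beta<1/2$. By Lemma 7, the entire unlabeled sample contributes divergence at most $nk^{2-\beta'k}=o(1)$.

Reveal the type, $v$ and $z$ in every labeled episode. This can only help the learner. Two signs with means $x,x'$ have divergence at most $(x-x')^2/(1-x'^2)$. Every cell mean $x'$ satisfies $|x'|\le(1+\rho)/2$, and hence $1-x'^2\ge\alpha$.

Use the first lock. Its auxiliary and spare types have total probability $\eta$ and means in $[-1/2,1/2]$. For large $k$, one labeled episode has divergence at most

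$$4\Delta^2/\alpha+4\eta/3+k^{2-\beta'k}\le5\Delta^2/\alpha$$

between the two laws. By part 2 of Lemma 7, no policy is feasible under both. Data processing, as in [1, Lemma 4], gives

$$5\ell\Delta^2/\alpha+o(1)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge.7\lambda.$$

This proves the first bound.

Now use the second lock. Define a comparison law $R$ with the same types. Delete the terms $\pm\Delta s_j$ from the cell means, set the auxiliary and spare means to zero, and use the anchors of one fixed member of $\Sigma$. The law $R$ need not belong to $\mathcal P$. One labeled episode under $P_s$ has divergence from $R$ at most

$$\Delta^2/\alpha+\eta+k^{2-\beta'k}\le2\Delta^2/\alpha.$$

The unlabeled sample again contributes $o(1)$.

Draw $s$ uniformly from $\Sigma$, and consider the event that the learner returns a policy feasible under $P_s$. With data from $P_s$, this event has probability at least $.9$. With data from $R$, the output is independent of $s$. Part 2 of Lemma 7, Hoeffding's inequality and $|\Sigma|\ge2^{d-1}$ then bound the probability by $2e^{-\kappa^2d/2}$. Data processing gives

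$$2\ell\Delta^2/\alpha+o(1)\ge.9\big(\kappa^2d/2-\log2\big)-\log2.$$

Since $d\ge c_0k$, the second bound follows. □

**Theorem 9 (three regimes).** Fix $0<\alpha<p<1/2$, $0<\gamma<1$, $0<\omega\le1$ and $\beta>0$. Let $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le.1$. For all sufficiently large $k$ and every $b\ge(\log k)^2$,

$$\ell^*\big(k,\lfloor k^{\beta k}\rfloor\big)=\begin{cases}\Theta\big((k+\log(1/\delta))/\varepsilon^2\big),&\beta<1/2,\\[2pt]\Theta\big(\log(1/\delta)/\varepsilon^2\big),&1/2<\beta<1,\\[2pt]0,&\beta>1.\end{cases}$$

The implied constants depend only on $p,\alpha,\gamma,\omega,\beta$. If $b\ge k$ and $\beta<1/2$, the first formula holds for every $0\le n\le k^{\beta k}$.

*Proof.* Theorem 8 gives the lower bounds. For fixed $\varepsilon$ and $\delta$, the unlabeled sample sizes required by Proposition 2(2), Theorem 5 and Proposition 2(1) are, respectively,

$$k^{o(k)},\qquad k^{(1/2+o(1))k},\qquad k^{(1+o(1))k}.$$

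These give the three upper bounds. Proposition 2(3) gives the last assertion. □

**Corollary 10 (value of the primary readings).** Replace the two references of [1] by $k$ references of error $1/5$ with arbitrary dependence. Take $\alpha=1/10$, $b\ge k$ and the contract of Section 2, with fixed $\gamma$, $\delta$ and $\varepsilon\le\varepsilon_0$. The least number of calibration episodes is

- $k^{(1+o(1))k}$ if only the reference readings are retained;
- $\Theta\big((k+\log(1/\delta))/\varepsilon^2\big)$ if the two primary readings are also retained.

*Proof.* The first statement follows from Theorem 8 and Proposition 2(1). For the second, the primary readings supply a label of strength $48/125$, so Proposition 2(3) applies. They can also be simulated from a true label, so Theorem 8 applies with $n=0$. □

## 6. Cost interpretation and scope

With two references, the bounds of [1] leave room for only a constant-factor gain from the primary sensor. Corollary 10 shows that the gain is superexponential in the number of references. The sensor is valuable because its errors are known to be independent of theirs, even though its label is less accurate than any single reference.

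Theorem 9 also determines the cheapest calibration design up to constants. Suppose that $b\ge k$ and that a labeled episode costs at most $k^{\beta k}$ times an unlabeled one, for a fixed $\beta<1/2$. Choose $\beta'\in(\beta,1/2)$. Any valid design buys either more than $k^{\beta'k}$ unlabeled episodes or $\Omega((k+\lambda)/\varepsilon^2)$ labeled ones. For large $k$, labeling every episode is therefore optimal within a constant factor.

The lower bounds concern the worst dependence law, and particular laws can be much easier. They also rely on exact error rates, as stipulated in [1]. Suppose that a witness must tolerate a perturbation of size $\zeta\le1$ in each mean $\mathbb EY_i$. The dual objective then acquires the penalty $\zeta\|\sigma\|_1$, which forces $\|\sigma\|_1\le1/\zeta$. The factor $k^k$ in Proposition 2(1) can then be replaced by $\zeta^{-2}$.

The learners are not claimed to be computationally efficient. The behavior at $\beta=1/2$ and $\beta=1$ remains open, as do the optimal constants and the case of budgets below $(\log k)^2$.

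## 7. Attribution and review status

The risk–coverage–cost contract and its two-law testing argument come from [1]. The duality (3) and the clipped linear rule come from [2]. The second argument in Theorem 8 is a standard form of Fano's inequality.

Ill-conditioning of order $k^{k/2}$ for sign matrices, built from Hadamard matrices, is due to Håstad [10] and Alon and Vu [11]. The attenuator is a self-contained variant that also controls the total size of its variables. Small linear systems whose planar projections have exponentially many vertices are known; see [12]. The inequality in (10) is McCormick's envelope for a product [13]. The pigeonhole argument in Lemma 3 follows Dirichlet's method and is related to the techniques of [14,15].

The contributions claimed here are the three-law transfer lemma, the resulting learner with a label requirement independent of $k$, the realization of the locks with prescribed error rates, and the classification with its two matching thresholds. No step depends on a computation. The proofs have not been checked by a proof assistant.

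## References

[1] B-Theory research programme. *Sensor Decisions under Unknown Dependence: Interval Frontiers and Paid Calibration.* Technical addendum, version 0.2, 9 November 2026.

[2] A. Balsubramani and Y. Freund. "Optimally Combining Classifiers Using Unlabeled Data." COLT 2015. arXiv:1503.01811.

[3] A. Balsubramani. *Learning to Abstain from Binary Prediction.* arXiv:1602.08151, 2016.

[4] A. Mazzetto, C. Cousins, D. Sam, S. H. Bach and E. Upfal. "Adversarial Multi Class Learning under Weak Supervision with Performance Guarantees." ICML 2021.

[5] S. An and S. Dasgupta. "Convergence Behavior of an Adversarial Weak Supervision Method." UAI 2024. arXiv:2405.16013.

[6] S. Ben-David, T. Lu and D. Pál. "Does Unlabeled Data Provably Help? Worst-case Analysis of the Sample Complexity of Semi-Supervised Learning." COLT 2008.

[7] A. Golovnev, D. Pál and B. Szörényi. "The Information-Theoretic Value of Unlabeled Data in Semi-Supervised Learning." ICML 2019. arXiv:1901.05515.

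[8] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. "When Can Unlabeled Data Improve the Learning Rate?" COLT 2019. arXiv:1905.11866.

[9] Y. Li, P. M. Long and A. Srinivasan. "Improved Bounds on the Sample Complexity of Learning." *Journal of Computer and System Sciences* 62, 516–527, 2001.

[10] J. Håstad. "On the Size of Weights for Threshold Gates." *SIAM Journal on Discrete Mathematics* 7, 484–492, 1994.

[11] N. Alon and V. H. Vu. "Anti-Hadamard Matrices, Coin Weighing, Threshold Gates, and Indecomposable Hypergraphs." *Journal of Combinatorial Theory, Series A* 79, 133–160, 1997.

[12] B. Gärtner, C. Helbling, Y. Ota and T. Takahashi. *Large Shadows from Sparse Inequalities.* arXiv:1308.2495, 2013.

[13] G. P. McCormick. "Computability of Global Solutions to Factorable Nonconvex Programs: Part I." *Mathematical Programming* 10, 147–175, 1976.

[14] A. Frank and É. Tardos. "An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization." *Combinatorica* 7, 49–65, 1987.

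[15] F. Eisenbrand and R. Weismantel. "Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma." SODA 2018.
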